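# The Oracle Complexity of Linear and Semidefinite Programming with Inexact Barrier Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls to an inexact oracle of the logarithmic barrier are needed to solve a linear program with $m$ inequalities, or a semidefinite program of order $m$. At an interior point, the oracle returns the gradient and the whole rescaled constraint matrix, each with error at most $\delta$ in the local norm. The errors may depend on earlier queries. From a point near the central path, reducing the duality gap by a factor $\varepsilon$ takes $\Theta(\sqrt{\delta m}\,\ln(1/\varepsilon))$ calls in the worst case. This holds for $C_0/m\le\delta\le10^{-4}$ and $e^{-\sqrt{m/\delta}}\le\varepsilon\le1/9$, where $C_0$ is an absolute constant. The lower bound applies to all randomized methods, with arbitrary query points and unlimited computation. A new deterministic path-following scheme attains it. In particular, at fixed oracle accuracy, Renegar's bound is optimal in this model and range. For $\varepsilon$ inverse polynomial in $m$, it remains optimal up to logarithms when each round contains polynomially many parallel calls.

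## 1 Introduction

This paper concerns the conic program
$$
F^\star:=\inf_{x\in\mathbb R^p}\{\langle c,x\rangle : S(x):=\mathcal Ax-b\succeq0\}. \tag{1}
$$
Here $\mathcal A:\mathbb R^p\to\mathbb E$ is linear and injective. The space $\mathbb E$ consists of the diagonal $m\times m$ matrices (linear programming, LP) or of all symmetric ones (semidefinite programming, SDP). Path-following with the barrier $f(x):=-\ln\det S(x)$ reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt m\ln(1/\varepsilon))$ Newton steps [16, 17].

Sun, Necoara and Tran-Dinh [18] introduced inexact second-order oracles for self-concordant functions, with errors measured in the local norm. They showed that Newton-type methods still converge with such oracles. Their results are upper bounds. We ask what the best possible method can do with inexact information about (1).

**Why inexact oracles for lower bounds?** A linear program has a finite description. A method that reads this description exactly has nothing left to learn, so no information-based lower bound applies to it. This changes when the data are seen with an error that is small only in the local geometry of the query point. We can then show the method every row of the constraint matrix, let it compute anything it likes, and still ask how often it must look again.

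**Related work:** Known lower bounds on interior-point iterations restrict how the iterates move. Todd and Ye [19] treat long-step primal-dual methods. Deza, Nematollahi and Terlaky [11] bend the central path with redundant constraints and nearly match the square-root bound for methods that follow it. The exponential bounds in [3, 4] concern trajectories in a neighborhood of the central path.

Optimal rates under inexact oracles are known when smoothness is measured in a fixed norm. See [10] for first-order methods and [1, 9] for second-order methods. The hard functions there are not logarithmic barriers. Apers and Gribling [5] use approximate barrier gradients and Hessians, but their lower bounds count accesses to the input data. Gleixner and Steffy [12] study iterative refinement, where the inexact oracle is an LP solver and the data are exact. Lower bounds for parallel minimization of general nonsmooth convex functions appear in [8, 14].

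**Our approach and contribution:** We strengthen the Hessian oracle of [18] so that it returns an approximation of the rescaled constraint operator, which is a factor of the Hessian. Our results are the following.

- (a) For $\delta m\ge C_0$, $\delta\le1/2$ and $\varepsilon\le1/9$, every randomized method needs $\Omega(\min\{m,\sqrt{\delta m}\ln(1/\varepsilon)\})$ calls, already for LP (Theorem 2).
- (b) For $\delta\le10^{-4}$, a half-step scheme solves LP and SDP in $O((1+\sqrt{\delta m})\ln(4/\varepsilon))$ calls (Theorem 1). The bounds match in all three parameters in the range stated in the abstract.
- (c) With polynomially many calls per round, fixed $\delta$ and $\varepsilon=m^{-\Theta(1)}$, one still needs $\Omega(\sqrt m\ln(1/\varepsilon)/\ln^2m)$ rounds (Theorem 3).
- (d) For the oracle of [18] with small fixed tolerances, and for $e^{-\sqrt m}\le\varepsilon\le1/9$, short-step path-following is optimal up to a factor $\ln\ln m$. If function values are not supplied, it is optimal up to a constant (Theorem 4).

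We know of no earlier bound of this order for the logarithmic barrier that leaves the query points unrestricted.

Two features of the model deserve attention. First, we count oracle calls and make no claim about arithmetic cost. Second, errors may vary from call to call, as for the adaptive oracle in [18, Theorem 2]. In Theorem 2 they depend on past queries, and in Theorem 3 on the round number. For deterministic methods, Theorem 2 also holds with an oracle that is a fixed function of the query point.

**Paper organization:** Section 2 defines the oracles. Section 3 gives two examples, the second of which is our hard family. Section 4 analyzes the half-step scheme, and Section 5 proves the lower bounds. Section 6 applies them to the oracle of [18]. The lemmas are proved in the appendix.

## 2 Local and Factored Inexact Oracles

### 2.1 Basic notation and terminology

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The vector of singular values of $X$ is $\mathrm{sv}(X)$. The symbols $c_0$ and $C_0$ denote a sufficiently small and a sufficiently large positive absolute constant.

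A point $x$ is *interior* if $S(x)\succ0$. At such a point the *rescaled constraint operator* is
$$
B_xh:=S(x)^{-1/2}(\mathcal Ah)S(x)^{-1/2}.
$$
For LP, this is the constraint matrix with each row divided by its slack. We have $\nabla f(x)=-B_x^*I$ and $\nabla^2f(x)=B_x^*B_x$. The local norm is $\|h\|_x:=\|B_xh\|$, and its dual norm is $\|\cdot\|_x^*$. In particular, $\|\nabla f(x)\|_x^*\le\sqrt m$.

Let $\omega(s):=s-\ln(1+s)$ and $\omega_*(s):=-s-\ln(1-s)$. The barrier is self-concordant [15, Section 4.1]. Hence, if $s:=\|h\|_x<1$, then $x+h$ is interior and
$$
\omega(s)\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\omega_*(s), \tag{2}
$$
$$
\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|_x^*\le\frac{s^2}{1-s},\qquad \|\cdot\|_{x+h}^*\le\frac{\|\cdot\|_x^*}{1-s}. \tag{3}
$$

### 2.2 Inexact oracles for the barrier

The first definition is the local inexact oracle of [18, Definition 3], imposed at every interior point.

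**Definition 1 (Local inexact oracle).** A $(\delta_0,\delta_1,\delta_2,\delta_3)$-*local oracle* returns at $x$ a triple $(\tilde f,g,H)$ with $H\succ0$ and
$$
\|g-\nabla f(x)\|_{H^{-1}}\le\delta_2,\qquad(1-\delta_3)^2\nabla^2f(x)\preceq H\preceq(1+\delta_3)^2\nabla^2f(x).
$$
In addition, whenever $\|h\|_H<1/(1+\delta_0)$, the point $x+h$ is interior and
$$
\omega((1-\delta_0)\|h\|_H)\le f(x+h)-\tilde f-\langle g,h\rangle\le\omega_*((1+\delta_0)\|h\|_H)+\delta_1.
$$

**Definition 2 (Factored inexact oracle).** For $\delta\in(0,1/2]$, a $\delta$-*factored oracle* returns at $x$ a vector $g$ and a linear map $\tilde B:\mathbb R^p\to\mathbb E$ such that
$$
\|g-\nabla f(x)\|_x^*\le\delta,\qquad\|(\tilde B-B_x)h\|\le\delta\|h\|_x\quad\text{for all }h. \tag{4}
$$

Both oracles may also be called at a point $x$ that is not interior. They then return the exact coefficients of an inequality $v^\top S(\cdot)v\ge0$ with $v\ne0$ and $v^\top S(x)v\le0$. For LP, this is one of the constraints. An oracle may choose any admissible answer, depending on the instance and on all queries so far.

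### 2.3 The complexity model

A method is given $m$, $p$, $c$, the accuracies, an interior point $x^0$, and a number $t_0>0$ with
$$
\|t_0c+\nabla f(x^0)\|_{x^0}^*\le1/5. \tag{5}
$$
It learns about $\mathcal A$ and $b$ only through the oracle. The duality gap on the central path at $t_0$ is $m/t_0$. Accordingly, an $\varepsilon$-*solution* is a feasible $x$ with $\langle c,x\rangle-F^\star\le\varepsilon m/t_0$.

A randomized method *succeeds* if it outputs an $\varepsilon$-solution with probability at least $1/2$, for every instance of order $m$ and every admissible oracle. Let $N(m,\delta,\varepsilon)$ be the least worst-case number of calls to a $\delta$-factored oracle made by a successful method.

### 2.4 Properties of the factored oracle

A factored answer and an approximate function value together give an answer in the sense of Definition 1. The proof is in Appendix A.1.

**Lemma 1.** *Let $(g,\tilde B)$ satisfy (4).*

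*(a) For $Y\in\mathbb E$, we have $\|(\tilde B-B_x)^*Y\|_x^*\le\delta\|Y\|$. For $v\in\mathbb R^p$, the equation $B_x^*Y=v$ has a solution of norm $\|v\|_x^*$. The equation $\tilde B^*Y=v$ has a solution of norm at most $\|v\|_x^*/(1-\delta)$.*

*(b) If $f(x)-\delta\le\bar f\le f(x)$, then $(\bar f-\delta,\,g,\,\tilde B^*\tilde B)$ satisfies Definition 1 for all tolerances $\delta_0,\dots,\delta_3\in[3\delta,1)$.*

## 3 Examples of Inexact Oracles

### 3.1 Example 1: Truncated factors

For LP, write $B_x=UG$, where $U$ has orthonormal columns. Let $\tilde U$ be obtained by rounding each entry of $U$ with error at most $\delta/\sqrt{mp}$. Then $\tilde B:=\tilde UG$ satisfies the second inequality of (4). Thus $\delta$ reflects the precision with which the preconditioned problem is stored.

### 3.2 Example 2: Masked constraints

Fix $m$, $\varepsilon\in(0,1/9]$ and an integer $\mu\ge1$. Put $n:=\lfloor m/(4\mu)\rfloor$, and let $T$ be a real number with $4\le T^2\le n/10$. Define
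$$
q:=1-\frac1T,\qquad\sigma_j:=q^j,\qquad J:=\Big\lfloor\min\Big\{\frac n2,\frac T8\ln\frac1\varepsilon\Big\}\Big\rfloor-1,\qquad\Sigma:=\sum_{j=1}^J\sigma_j.
$$
We assume $J\ge1$. For distinct indices $i_1,\dots,i_J\in\{1,\dots,n\}$, consider the following LP in $x=(\tau,z)\in\mathbb R\times\mathbb R^n$:
$$
\begin{array}{lll}
\text{minimize}&\tau&\\
\text{subject to}&\tau\ge0&(M\text{ copies}),\\
&z_i\ge0&(\mu\text{ copies for each }i),\\
&\sum_iz_i\le\Sigma,&\\
&s_j(x):=z_{i_j}+\gamma_j\ge0&(j=1,\dots,J),
\end{array} \tag{6}
$$
where $\gamma_j=\gamma_j(\tau):=\tau/\sigma_j-\sigma_j$ and $M:=m-\mu n-J-1\ge m/2$.

We call the last $J$ constraints *stages* and the others *public*. Only the indices $i_j$ are unknown to the method. The optimal value is $0$, attained at $z_{i_j}=\sigma_j$ with all other variables zero.

As $\tau$ decreases, the stages force the variables $z_{i_1},z_{i_2},\dots$ upward one after another. The budget $\Sigma$ prevents a method from raising many variables as a precaution. To quantify this, let
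$$
\rho:=\sqrt\tau,\qquad\kappa=\kappa(x):=\#\{1\le j\le J:\sigma_{j+1}\ge\rho\}.
$$

**Lemma 2.** *Let all public slacks be positive at $x$.*

*(a) If $j\le\kappa$ and $s_1(x),\dots,s_j(x)>0$, then $i_j$ lies in a set of at most $2T^2$ indices determined by $x$ and $i_1,\dots,i_{j-1}$.*

*(b) If $j=\kappa+2+\ell\le J$ with $\ell\ge1$, then $\gamma_j\ge\rho\ell/T$ and $\sigma_j\gamma_j\ge\tau/T$. In particular, $s_j(x)>0$.*

*(c) If $\kappa<J$ and $s_1(x),\dots,s_\kappa(x)>0$, then $\sum_{i\notin\{i_1,\dots,i_\kappa\}}z_i\le3T\rho$.*

Let $x$ be interior, and let $\mathcal M$ be a set of stages with $\gamma_j>0$. To *mask* $\mathcal M$ is to delete the term $z_{i_j}$ from each stage $j\in\mathcal M$. Denote by $\hat f$, $g$ and $\tilde B$ the exact barrier value, gradient and rescaled operator of the resulting LP at $x$. They do not depend on the masked indices.

For $j\in\mathcal M$, put $a_j:=z_{i_j}/\gamma_j$ and $\alpha_j:=a_j/(1+a_j)$.

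**Lemma 3.** *(a) For $h=(h_\tau,h_1,\dots,h_n)$, both $\|(\tilde B-B_x)h\|$ and $|\langle g-\nabla f(x),h\rangle|$ are at most*
$$
\sum_{j\in\mathcal M}\alpha_j\Big|\frac{h_\tau}{\sigma_j\gamma_j}-\frac{h_{i_j}}{z_{i_j}}\Big|\ \le\ \Big(2\sum_{j\in\mathcal M}a_j^2\Big)^{1/2}\|h\|_x. \tag{7}
$$

*(b) There is a pair $(x^0,t_0)$, independent of $i_1,\dots,i_J$, that satisfies (5). If $x$ is an $\varepsilon$-solution for this pair, then $x':=(1-\varepsilon)x+\varepsilon x^0$ is interior and $\kappa(x')=J$.*

Both lemmas are proved in Appendix A.2.

## 4 A Half-Step Method Using Factored Oracles

### 4.1 The scheme

A Newton step minimizes a quadratic model. A factored oracle lets us keep the logarithm in the model. Given the answer $(g^k,\tilde B_k)$ at $x^k$, we compute
$$
\left\{\begin{array}{l}
d^k:=\arg\min_h\big\{\langle t_kc+g^k,h\rangle+\operatorname{tr}(\tilde B_kh)-\ln\det(I+\tilde B_kh)\big\},\\[1ex]
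x^{k+1}:=x^k+\tfrac12d^k,\qquad t_{k+1}:=(1+\theta)^2t_k,
\end{array}\right. \tag{HS}
$$
where
$$
R:=\min\Big\{\sqrt m,\frac1{100\sqrt\delta}\Big\},\qquad\theta:=\frac R{8\sqrt m}.
$$
The subproblem is an explicit convex problem and needs no further oracle call.

We call $(x,t)$ *$R$-centered* if $x$ is interior and some $W\in\mathbb E$ satisfies
$$
B_x^*W=tc,\qquad W\succeq\tfrac14I,\qquad\|W^{1/2}-I\|\le R. \tag{8}
$$
Square roots of complementarity products are a standard tool in target-following methods [13], and lower bounds on these products define wide neighborhoods [2]. The matrix $W$ is used only in the analysis.

### 4.2 Global convergence

A step of (HS) can have local norm of order $R^2$, so it may go far outside the Dikin ellipsoid. The factor $1/2$ ensures that no slack or multiplier of the model loses more than half its value. Errors that are small before the step are therefore still small after it. Appendix A.3 turns this observation into the following lemma.

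**Lemma 4.** *Let $\delta\le10^{-4}$. If $(x^k,t_k)$ is $R$-centered, then $d^k$ exists and $(x^{k+1},t_{k+1})$ is $R$-centered.*

**Theorem 1.** *Let $0<\delta\le10^{-4}$ and $\varepsilon\in(0,1)$. For every LP or SDP satisfying (5) and every $\delta$-factored oracle, (HS) finds an $\varepsilon$-solution within*
$$
\big\lceil\max\{8,\,800\sqrt{\delta m}\}\,\ln(4/\varepsilon)\big\rceil
$$
*calls.*

*Proof.* By (5) and Lemma 1(a), there is $Y$ with $B_{x^0}^*Y=t_0c+\nabla f(x^0)$ and $\|Y\|\le1/5$. The choice $W:=I+Y$ shows that $(x^0,t_0)$ is $1$-centered. Since $R\ge1$, Lemma 4 shows that every $(x^k,t_k)$ is $R$-centered.

If (8) holds and $y$ is feasible, then $B_x(x-y)\preceq I$. Hence
$$
t\langle c,x-y\rangle=\operatorname{tr}\big(W\,B_x(x-y)\big)\le\operatorname{tr}W\le(\sqrt m+R)^2\le4m. \tag{9}
$$
Finally, $t_k\ge e^{\theta k}t_0$ and $1/\theta=\max\{8,800\sqrt{\delta m}\}$. ∎

## 5 Lower Complexity Bounds

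### 5.1 Sequential methods

For use in Section 6, we let each answer carry $\beta\ge0$ additional bits. They may be any prescribed function of the instance and of the queries so far.

**Theorem 2.** *Let $C_0/m\le\delta\le1/2$ and $0<\varepsilon\le1/9$. Suppose that a randomized method succeeds on linear programs with $m$ inequalities, using at most $N$ calls to a $\delta$-factored oracle with $\beta$ additional bits per call. Then*
$$
N+1\ \ge\ \frac{c_0}{1+\beta}\,\min\Big\{m,\ \sqrt{\delta m}\,\ln\frac1\varepsilon\Big\}.
$$

*Proof.* Use (6) with $\mu:=1$ and $T^2:=\delta n/1088$. For large $C_0$, the requirements of Section 3.2 hold. Put
$$
\Lambda:=17T^2/\delta=n/64.
$$

(a) *The oracle.* The oracle maintains a set of *disclosed* stages, initially empty. Disclosing stage $j$ means telling the method the index $i_j$. A query $x$ is handled as follows.

1. If a public slack is nonpositive, return the first such constraint and stop.
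2. If a stage has nonpositive slack, let $j'$ be the first one. Disclose all stages up to $j'$, return stage $j'$, and stop. Otherwise $x$ is interior, and all stages up to $\min\{\kappa+2,J\}$ are disclosed.
3. Sort the values $a_j$ of the undisclosed stages as $a_{(1)}\ge a_{(2)}\ge\cdots$, breaking ties by stage number. Let $k$ be the largest integer with $a_{(k)}>\delta/(2k)$,, or $k:=0$ if there is none. Disclose the first $k$ stages in this order. Mask the others and return $(g,\tilde B)$.

By Lemma 2(b), $j'\le\kappa+2$ in step 2, and the masking in step 3 is well defined. The masked values satisfy $a_{(\ell)}\le\delta/(2\ell)$. Therefore
$$
2\sum_{j\in\mathcal M}a_j^2\le\frac{\pi^2}{12}\delta^2\le\delta^2,\qquad\sum_{j\in\mathcal M}a_j\le\frac\delta2(1+\ln m). \tag{10}
$$
By Lemma 3(a), the oracle is admissible. Apart from the additional bits, each answer is determined by the query and by the pairs $(j,i_j)$ disclosed up to and including that call.

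(b) *Counting the outcomes of one call.* Fix the earlier disclosures and the query. Suppose that step 2 discloses $e$ new stages and step 3 discloses $k$.

The stages in step 2 are the $e$ smallest undisclosed ones. List their indices in stage order. Each of these stages, except possibly the last two, satisfies the hypotheses of Lemma 2(a). Its index therefore has at most $2T^2\le\Lambda$ possible values, given the preceding ones. Each of the last two has at most $n=64\Lambda$ values. Step 2 thus has at most $2^{12}\Lambda^e$ outcomes.

Now fix the outcome of step 2, and let $k\ge1$. Every pair disclosed in step 3 belongs to the set
$$
\big\{(j,i):\ \kappa+2<j\le J,\ \ i\notin\{i_1,\dots,i_\kappa\},\ \ z_i/\gamma_j>\delta/(2k)\big\},
$$
which is now determined. By Lemma 2(b), a given $i$ occurs in at most $2kTz_i/(\delta\rho)$ of these pairs. By Lemma 2(c), the set has at most $6kT^2/\delta$ elements. A set of size $s$ has at most $(2.72\,s/k)^k$ subsets of size $k$. Step 3 therefore has at most $\Lambda^k$ outcomes.

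Including the additional bits, the call has at most $2^{12+\beta}\Lambda^{e+k}$ outcomes with the given $e$ and $k$.

(c) *Counting solved instances.* Fix the random choices of the method, and pad its run to exactly $N$ calls. From its output, form the point $x'$ of Lemma 3(b) and query it as call $N+1$.

If the output is an $\varepsilon$-solution, this call discloses every remaining stage. The outcomes of the run then determine the instance, and the $2(N+1)$ numbers $e,k$ sum to $J$. There are at most $2^{J+2(N+1)}$ ways to choose these numbers. Hence the method solves at most
$$
2^{J+(14+\beta)(N+1)}\,(n/64)^J
$$
instances. The family contains at least $(n/2)^J$ instances, so the solved fraction is at most $2^{(14+\beta)(N+1)-4J}$.

Averaging over the random choices shows that a successful method has $(14+\beta)(N+1)\ge4J-1$. The definitions of $J$ and $T$ give the claim. ∎

Theorem 1, together with Theorem 2 for $\beta=0$, gives our main result.

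**Corollary 1.** *For both LP and SDP, if $C_0/m\le\delta\le10^{-4}$ and $e^{-\sqrt{m/\delta}}\le\varepsilon\le1/9$, then*
$$
c_0\sqrt{\delta m}\,\ln\frac1\varepsilon\ \le\ N(m,\delta,\varepsilon)\ \le\ C_0\sqrt{\delta m}\,\ln\frac1\varepsilon .
$$

The lower bound applies to SDP because the instances (6) and the answers above can be written as diagonal matrices.

**Remark 1.** At interior points, the oracle of Theorem 2 could print the entire masked LP without affecting the proof. The method could then reweight its constraints, compute derivatives of any order, or solve it exactly. Also, the hard instances have $p=\lfloor m/4\rfloor+1$ variables, so the same lower bound holds with $p$ in place of $m$.

**Remark 2.** If the oracle is a fixed function of $x$, a deterministic method need not repeat a query. Take an instance on which it fails in the proof above. Keep the answers from that run, and answer exactly at all other points. This gives a fixed admissible oracle on which the method fails.

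### 5.2 Parallel methods

We now allow $Q$ simultaneous calls in each round. Such calls can test all variables separately, so we hide the stages behind $\mu>1$ copies of the bounds $z_i\ge0$. The use of repeated constraints to shape a barrier comes from [11]. The round-by-round comparison follows the pattern of [8, 14].

**Theorem 3.** *Let $L:=\lceil\log_2(4mQ)\rceil$, $C_0L^2/\sqrt m\le\delta\le1/2$ and $0<\varepsilon\le1/9$. A successful randomized method for LP that makes at most $Q$ calls per round to a $\delta$-factored oracle needs at least*
$$
c_0\,\frac{\delta\sqrt m}{L^2}\,\min\Big\{\ln\frac1\varepsilon,\ \frac{\delta\sqrt m}L\Big\}
$$
*rounds. This holds even if each answer depends only on the instance, the query point and the round number.*

*Proof.* Use (6) with $\mu:=\lceil9L^2/\delta^2\rceil$, $T^2:=n/10$, and uniformly random distinct indices. Put $j_k:=k(L+2)$. Fix the random choices of a method with $N$ rounds, and suppose that $j_N+L\le J$.

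(a) *The oracle.* Order the constraints with the public ones first and the stages after them. At a point that is not interior, the oracle returns the first constraint with nonpositive slack. At an interior point in round $k$, it masks all stages $j>j_k$ if
$$
\kappa+2\le j_k\qquad\text{and}\qquad\sum_{j>j_k}\alpha_j\le2L. \tag{11}
$$
Otherwise it answers exactly.

The repeated constraints give $|h_i|/z_i\le\|h\|_x/\sqrt\mu$ and $|h_\tau|/\tau\le\|h\|_x/\sqrt M$. Under (11), Lemma 2(b) bounds the left side of (7) by
$$
2L\Big(\frac T{\sqrt M}+\frac1{\sqrt\mu}\Big)\|h\|_x\le\frac{3L}{\sqrt\mu}\|h\|_x\le\delta\|h\|_x.
$$
The oracle is therefore admissible.

(b) *A truncated run.* Define a second oracle that uses only $i_1,\dots,i_{j_k}$ in round $k$. It returns the first constraint with nonpositive slack among the public constraints and the stages up to $j_k$. If there is none and $\kappa+2\le j_k$, it gives the masked answer. In all other cases it returns a fixed dummy answer.

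Run the method with the second oracle. A query $x$ in round $k$ then depends only on $i_1,\dots,i_{j_{k-1}}$. Condition on these indices. We claim that the two oracles disagree at $x$ with probability at most $2^{-L}$. We may assume that the public slacks are positive.

*Case 1: $\kappa\ge j_{k-1}+L$.* Disagreement requires all stages up to $j_{k-1}+L$ to have positive slack. Given its predecessors, each new index is uniform on at least $n/2$ values. By Lemma 2(a), the probability is at most $(4T^2/n)^L\le2^{-L}$.

*Case 2: $\kappa<j_{k-1}+L$.* Condition further on all indices up to $j_k$. By Lemma 2(b), they determine whether $x$ is interior. Disagreement requires an interior $x$ with $\sum_{j>j_k}\alpha_j>2L$. For such an interior $x$ and $j=\kappa+2+\ell>j_k$, Lemma 2(b,c) gives
$$
\mathbf E[\alpha_j\mid i_1,\dots,i_{j-1}]\le\frac{3T\rho}{n/2}\cdot\frac T{\rho\ell}\le\frac1\ell.
$$
Since $2^\alpha\le1+\alpha$ on $[0,1]$, it follows that
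$$
\mathbf E\,2^{\sum_{j>j_k}\alpha_j}\le\prod_{\ell=1}^J(1+1/\ell)\le m.
$$
By Markov's inequality, the probability of disagreement is at most $m2^{-2L}\le2^{-L}$.

(c) *Conclusion.* The true and truncated runs differ with probability at most $NQ2^{-L}\le1/4$. In the truncated run, the point $x'$ of Lemma 3(b) depends only on $i_1,\dots,i_{j_N}$. By the argument of Case 1, it is interior with $\kappa(x')=J$ with probability at most $2^{-L}\le1/8$.

The success probability is thus at most $3/8$, also after averaging over the random choices. A successful method must have $N>(J-L)/(L+2)$. Finally, $T=\Theta(\delta\sqrt m/L)$ and $J=\Theta(T\min\{T,\ln(1/\varepsilon)\})$, and $J\ge2L$ for large $C_0$. ∎

## 6 Application to Local Inexact Oracles

We return to the oracle of [18], which supplies a function value and a Hessian but no factor.

**Theorem 4.** *Fix $\delta_0,\dots,\delta_3\in(0,10^{-3}]$. Let $m$ be sufficiently large in terms of these tolerances, and let $e^{-\sqrt m}\le\varepsilon\le1/9$. For LP and SDP, the least worst-case number of calls to a $(\delta_0,\delta_1,\delta_2,\delta_3)$-local oracle made by a successful randomized method is*
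$$
O\Big(\sqrt m\,\ln\frac1\varepsilon\Big)\qquad\text{and}\qquad\Omega\Big(\frac{\sqrt m}{\ln\ln m}\,\ln\frac1\varepsilon\Big).
$$
*If only $(g,H)$ is returned, this number is $\Theta(\sqrt m\ln(1/\varepsilon))$. The constants in the lower bounds depend on the tolerances.*

*Proof.* (a) *Lower bounds.* Use the oracle of Theorem 2 with $\delta:=\frac13\min_i\delta_i$, and let $H:=\tilde B^*\tilde B$. Without function values, take $\beta=0$.

To supply values, note that
$$
f(x)=\hat f-\Xi,\qquad\Xi:=\sum_{j\in\mathcal M}\ln(1+a_j),
$$
and that $\hat f$ is determined by the query and the disclosures. By (10), the integer $\lceil\Xi/\delta\rceil$ takes at most $3+\ln m$ values. It can be sent in $\beta=O(\ln\ln m)$ additional bits. Lemma 1(b), applied with $\bar f:=\hat f-\delta\lceil\Xi/\delta\rceil$, gives an admissible local oracle. Theorem 2 now yields the bound.

(b) *Upper bound.* We check that the classical short-step method tolerates these errors. Suppose that $\|tc+\nabla f(x)\|_x^*\le1/5$, and put $d:=-H^{-1}(tc+g)$.

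By Definition 1, $d$ differs from the exact Newton step by at most $0.002$ in the norm $\|\cdot\|_x$. Hence $\|d\|_x\le0.202$, and (3) gives
$$
\|tc+\nabla f(x+d)\|_{x+d}^*\le\frac{0.002}{0.798}+\Big(\frac{0.202}{0.798}\Big)^2\le0.07.
$$
Multiplying $t$ by $1+1/(10\sqrt m)$ raises this residual to at most $1.1\cdot0.07+0.1<1/5$. The step can therefore be repeated, and (9) gives the stated count. ∎

**Remark 3.** Several cases are not settled here. Our lower bound stops growing at order $m$, so Corollary 1 does not cover $\varepsilon<e^{-\sqrt{m/\delta}}$. For parallel methods, and for the oracle of Definition 1, we have not determined the dependence on the accuracy as it tends to zero. For randomized methods, our proofs need an oracle that can change from call to call.

## Appendix A. Proofs of the Technical Lemmas

### A.1 The proof of Lemma 1: Properties of the factored oracle

(a) The first claim follows from $\langle Y,(\tilde B-B_x)h\rangle\le\delta\|Y\|\|h\|_x$. For $H:=\tilde B^*\tilde B$, condition (4) gives
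$$
(1-\delta)\|h\|_x\le\|h\|_H\le(1+\delta)\|h\|_x. \tag{12}
$$
The least-norm solutions of the two equations have norms $\|v\|_x^*$ and $\|v\|_{H^{-1}}\le\|v\|_x^*/(1-\delta)$.

(b) The gradient and Hessian conditions follow from (12). If $\|h\|_H<1/(1+\delta_0)$, then
$$
(1-\delta_0)\|h\|_H\le\|h\|_x\le(1+\delta_0)\|h\|_H<1.
$$
With $\tilde f:=\bar f-\delta$, we also have $0\le f(x)-\tilde f+\langle\nabla f(x)-g,h\rangle\le3\delta$. Adding this to (2) proves the remaining condition. ∎

### A.2 The proofs of Lemmas 2 and 3: The hard family

*Proof of Lemma 2.* Let $j\le\min\{\kappa+1,J\}$, and suppose that $s_1(x),\dots,s_{j-1}(x)>0$. Subtracting these constraints from the budget gives
$$
\sum_{i\notin\{i_1,\dots,i_{j-1}\}}z_i\ \le\ \sum_{\ell<j}\frac\tau{\sigma_\ell}+\sum_{\ell=j}^J\sigma_\ell\ \le\ T(\rho+\sigma_j). \tag{13}
$$
The last step sums two geometric series and uses $\sigma_{j-1}\ge\rho$ when $j\ge2$.

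(a) For $j\le\kappa$ we have $\rho\le q\sigma_j$, so the right side of (13) is at most $2T\sigma_j$. The inequality $s_j(x)>0$ requires $z_{i_j}>\sigma_j(1-q^2)\ge\sigma_j/T$. At most $2T^2$ indices outside $\{i_1,\dots,i_{j-1}\}$ meet this requirement.

(b) Here $\sigma_{\kappa+2}<\rho$, so $\sigma_j<q^\ell\rho$. Thus
$$
\gamma_j\ge\rho(q^{-\ell}-1)\ge\rho\ell/T,\qquad\sigma_j\gamma_j=\tau-\sigma_j^2\ge\tau(1-q^2)\ge\tau/T.
$$

(c) Apply (13) with $j=\kappa+1$, and use $\sigma_{\kappa+1}<\rho/q\le2\rho$. ∎

*Proof of Lemma 3.* (a) Only masked rows change. For $j\in\mathcal M$, let $u_j$ and $\tilde u_j=h_\tau/(\sigma_j\gamma_j)$ be the corresponding entries of $B_xh$ and $\tilde Bh$. Put $v_j:=h_{i_j}/z_{i_j}$. Then $u_j=\alpha_jv_j+(1-\alpha_j)\tilde u_j$, and so
$$
\tilde u_j-u_j=\alpha_j(\tilde u_j-v_j)=a_j(u_j-v_j).
$$
Both quantities in the statement are at most $\sum_{j\in\mathcal M}|\tilde u_j-u_j|$, which is the left side of (7).

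The numbers $u_j$ and $v_j$ are entries of $B_xh$ in distinct rows. Hence $\sum_j(u_j-v_j)^2\le2\|h\|_x^2$. The Cauchy–Schwarz inequality completes the proof of (7).

(b) Let $x^0$ have $\tau=1$ and $z_i=\mu\Sigma/(\mu n+1)\le T/n$ for all $i$. Put
$$
t_0:=M+\sum_{j=1}^J(1-\sigma_j^2)^{-1}.
$$
At $x^0$ we have $\gamma_j\ge j/T$, so $x^0$ is interior and $a_j\le T^2/(nj)$. If all stages are masked, direct differentiation gives $g=-t_0c$. By (a),
$$
\|t_0c+\nabla f(x^0)\|_{x^0}^*\le2T^2/n\le1/5.
$$

Since $t_0\ge m/2$, an $\varepsilon$-solution has $\tau\le2\varepsilon$. The point $x'$ is then interior, and its first coordinate is at most $3\varepsilon$. Using $q\ge e^{-2/T}$ and the definition of $J$, we get $\sigma_{J+1}^2\ge\sqrt\varepsilon\ge3\varepsilon$. Thus $\kappa(x')=J$. ∎

### A.3 The proof of Lemma 4: One half step

We use two standard matrix facts.

- Mirsky's inequality: $\|\mathrm{sv}(X)-\mathrm{sv}(X')\|\le\|X-X'\|$, with singular values in decreasing order [6].
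- The function $\Phi(S,V):=\operatorname{tr}\big((S^{1/2}VS^{1/2})^{1/2}\big)$ is jointly concave on positive definite matrices [7].

Drop the index $k$, and write $B:=B_x$ and $\eta:=10^{-4}$. Then $R\ge1$ and $\delta\le\delta R^2\le\eta$. Let $W$ satisfy (8). Looking at eigenvalues gives $\|W-I\|\le R(R+2)\le3R^2$.

*Step 1: Transferring $W$ to the model.* We have $B^*(W-I)=tc+\nabla f(x)$. By Lemma 1(a),
$$
\|tc+g-\tilde B^*(W-I)\|_x^*\le4\eta.
$$
By the same lemma, there is $\tilde W\in\mathbb E$ with
$$
\tilde B^*(\tilde W-I)=tc+g,\qquad\|\tilde W-W\|\le5\eta.
$$
In particular, $\tilde W\succeq I/5$. The ordered eigenvalues of $\tilde W$ and $W$ differ by at most $5\eta$ in Euclidean norm, and those of $W$ are at least $1/4$. Hence
$$
\tilde R:=\|\tilde W^{1/2}-I\|\le R+10\eta\le1.01R.
$$

*Step 2: Bounding the step.* The objective in (HS) equals $\operatorname{tr}(\tilde W\,\tilde Bh)-\ln\det(I+\tilde Bh)$. It is strictly convex and has compact sublevel sets, so $d$ exists.

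Put $P:=I+\tilde Bd\succ0$. Optimality gives $\tilde B^*(\tilde W-P^{-1})=0$. Pairing this equation with $d$ yields
$$
\operatorname{tr}(\tilde WP)+\operatorname{tr}P^{-1}=\operatorname{tr}\tilde W+m. \tag{14}
$$
By (14), the matrix $Z:=\tilde W^{1/2}P^{1/2}-P^{-1/2}$ satisfies $\|Z\|=\tilde R$.

Apply $Z$ to a unit eigenvector of $P$ with eigenvalue $\lambda\ge1$. This gives $\sqrt{\lambda/5}\le\tilde R+1$, and therefore $\|P^{1/2}\|_{\rm op}\le4.5R$. Since $\tilde W^{1/2}(P-I)=ZP^{1/2}+I-\tilde W^{1/2}$, we obtain
$$
\|P-I\|\le\sqrt5\,\tilde R\,(4.5R+1)\le13R^2. \tag{15}
$$

*Step 3: The half step in the model.* Define
$$
\tilde S:=\tfrac12(I+P)\succeq\tfrac12I,\qquad\tilde V:=\tfrac12(\tilde W+P^{-1})\succeq\tfrac1{10}I,\qquad X:=\tilde V^{1/2}\tilde S^{1/2}.
$$
Note that $\tilde B^*(\tilde V-I)=tc+g$.

By (14), $\|X\|^2=\frac12(\operatorname{tr}\tilde W+m)$. By concavity, the sum of the singular values of $X$ is
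$$
\Phi(\tilde S,\tilde V)\ge\tfrac12\Phi(I,\tilde W)+\tfrac12\Phi(P,P^{-1})=\tfrac12\big(\operatorname{tr}\tilde W^{1/2}+m\big).
$$
Expanding the square now gives
$$
\|\mathrm{sv}(X)-\mathbf 1\|\le\tilde R/\sqrt2\le0.715R. \tag{16}
$$
Moreover,
$$
X^\top X\succeq\tfrac14(I+P)\big(\tfrac15I+P^{-1}\big)\succeq\tfrac14\big(1+5^{-1/2}\big)^2I.
$$
All singular values of $X$ thus lie in $[0.72,\,2R]$.

Finally, $\tilde V-I=\tilde S^{-1/2}(X^\top X-\tilde S)\tilde S^{-1/2}$. Estimates (15) and (16) give
$$
\|\tilde V-I\|\le2(3R^2+6.5R^2)=19R^2.
$$

*Step 4: Transferring back.* Put $S':=I+\frac12Bd$. By (4), (12) and (15), $\|S'-\tilde S\|\le7\eta$. Hence $S'\succ0$, and $x^+:=x+d/2$ is interior.

Next,
$$
tc-B^*\tilde V=\nabla f(x)-g+(\tilde B-B)^*(\tilde V-I)
$$
has dual local norm at most $20\eta$. By Lemma 1(a), there is $V\in\mathbb E$ with $B^*V=tc$ and $\|V-\tilde V\|\le20\eta$. We can therefore write
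$$
S'=\tilde S^{1/2}E_1^2\tilde S^{1/2},\qquad V=\tilde V^{1/2}E_2^2\tilde V^{1/2},
$$
where $E_1,E_2\succ0$, $\|E_1-I\|\le14\eta$ and $\|E_2-I\|\le200\eta$.

Define
$$
W':=S(x^+)^{1/2}S(x)^{-1/2}\,V\,S(x)^{-1/2}S(x^+)^{1/2}.
$$
Then $B_{x^+}^*W'=tc$. Since $S(x^+)=S(x)^{1/2}S'S(x)^{1/2}$, the eigenvalues of $W'$ are those of $S'V$. These are the squared singular values of $X':=E_2XE_1$.

We have
$$
\|X'-X\|\le\|(E_2-I)XE_1\|+\|X(E_1-I)\|\le0.043R.
$$
Mirsky's inequality and (16) give $\|W'^{1/2}-I\|\le0.76R$. The smallest singular value of $X'$ is at least $0.98\cdot0.72\cdot0.99>1/2$, so $W'\succeq I/4$.

*Step 5: Increasing $t$.* The matrix $W^+:=(1+\theta)^2W'$ satisfies the first two conditions of (8) at the new pair. Since $\theta\le1/8$ and $\theta\sqrt m=R/8$,
$$
\|(W^+)^{1/2}-I\|\le\tfrac98\cdot0.76R+\tfrac18R<R.
$$
The new pair is $R$-centered. ∎
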